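\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\title{\textbf{A cube-root law for Metropolis-within-Gibbs data augmentation of discretely observed diffusions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the mixing time of the Roberts--Stramer sampler grows with the number $N$ of observations, for ergodic gradient diffusions with polynomial potential observed at a fixed spacing. From a warm start, the exact Gibbs sampler needs a bounded number of sweeps. The Metropolis-within-Gibbs sampler with Brownian bridge proposals needs $N^{1/3+o(1)}$ sweeps when the drift is superlinear, whatever the degree, the dimension and the spacing. For linear drift we find the order up to constants, with an explicit exponent $\kappa\in(0,1/3)$. In the scalar Ornstein--Uhlenbeck model we also show that the parameter, when the paths are initialised as Brownian bridges, has a bias decaying like $n^{-1/\kappa}$ in the number $n$ of sweeps. The upper bounds on mixing come from tensorizing weak Poincar\'e inequalities. Tensorizing spectral gaps gives the wrong exponent.
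\end{abstract}

\section{Introduction}
\subsection{Motivation}
Bayesian inference for a discretely observed diffusion is commonly carried out by data augmentation. The algorithm of Roberts and Stramer \cite{RS} alternates between the parameter and the $N$ missing path segments. It updates each segment by an independent Metropolis--Hastings (IMH) step with a Brownian bridge proposal, so it is a two-component Metropolis-within-Gibbs (MwG) sampler.

Gao, Roberts and Wang \cite{GRW} bound the convergence of this algorithm for a fixed data set, using weak Poincar\'e inequalities (WPIs). Their bounds contain a maximum over the $N$ observation intervals, which for unbounded drift depends on the most extreme observations. This raises a question: \emph{does the algorithm really need more sweeps as data accumulate, and if so, how many?}

There is reason to expect no slowdown. The segments are conditionally independent, each has a fixed length, and the average acceptance rate does not deteriorate with $N$. We show that there is nevertheless a polynomial slowdown, and that for superlinear drift its exponent does not depend on the model.

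\subsection{Main result and structure}
Let $\dd X_t=-\nabla U_\theta(X_t)\dd t+\dd B_t$ be observed at spacing $\Delta$, and let the true potential be a confining polynomial of degree $m$. Theorem~\ref{thm:main} shows that the exact Gibbs sampler mixes in $O(1)$ sweeps, whereas the MwG sampler needs $N^{\kappa+o(1)}$. If $m\ge4$, as for the double-well potential, then $\kappa=1/3$. For the Ornstein--Uhlenbeck process with rate $\theta$, the number $q=1/\kappa$ is the positive root of
\begin{equation}\label{eq:root}
1+\sqrt{q+1}\,\tanh\bigl(r\sqrt{q+1}\bigr)=q\tanh r,
\end{equation}
where $r=\theta\Delta/2$, and the exact order is $(N/\sqrt{\log N})^{\kappa}$.

The proof has two parts. Theorem~\ref{thm:reduce} identifies the mixing time with the size of the largest importance weight among the $N$ segments of the true path. Propositions~\ref{prop:super} and~\ref{prop:linear} then give the tail of one weight.

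Two further results describe the consequences. Rejection sampling with the same proposals mixes at a total cost of $O(N)$ bridges, against $N^{4/3+o(1)}$ for MwG when $m\ge4$ (Proposition~\ref{prop:rej}). The slowdown also affects the parameter itself, whose burn-in lasts $N^{\kappa/2+o(1)}$ sweeps in the Ornstein--Uhlenbeck model (Theorem~\ref{thm:bias}).

Section~\ref{sec:prelim} sets up the model and the inequalities that we use. Section~\ref{sec:mix} states the main theorem and reduces it to a tail estimate, proved in Section~\ref{sec:tail}. Section~\ref{sec:ou} treats the parameter. Longer technical proofs are in the appendix.

\subsection{Related work}
The closest works are \cite[Section 7]{GRW} and \cite[Section 8]{ARZ}. The first gives upper bounds for fixed data, in terms of a spectral gap or WPI for the exact sampler whose dependence on $N$ is not studied. The second compares the conductances of the MwG and exact samplers, under conditions that include a compactly supported prior. We know of no earlier lower bound on the mixing time that grows with $N$ at fixed spacing. Mider et al.\ \cite{MJPR} study the cost of imputing one long bridge by blocking, and name the mixing of the parameter chain as a direction for further work.

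For hierarchical models with many groups, Ascolani and Zanella \cite{AZ} use Bayesian asymptotics to prove bounded warm-start mixing times for exact Gibbs samplers. This is extended to MwG in \cite{ARZ} when the conditional conductances are bounded below uniformly over groups. Our treatment of the exact sampler follows their idea of discarding a set of small posterior mass. Here the uniformity over groups fails, and we compute the resulting loss.

We use the WPI for IMH chains from \cite{ALPW}, and the tensorization and marginal-chain arguments of \cite[Sections 3.2 and 4]{GRW}. That the spectral gap of IMH is governed by the supremum of the weight goes back to \cite{Liu}. That importance sampling is governed by typical weights under the target is shown in \cite{CD}. Our heat kernel estimate is a form of intrinsic ultracontractivity \cite{DS}, and Section~\ref{sec:ou} uses the monotonicity of IMH exploited in \cite{CT}.

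\section{Preliminaries}\label{sec:prelim}
\subsection{Markov chain theory}
For a Markov kernel $T$ with invariant law $\pi$, put $\cE(T,f)=\langle f,(I-T)f\rangle_\pi$, and let $\|f\|_\osc$ be the essential oscillation of $f$. We measure convergence in the norms used in \cite{GRW}. For $0<\eps<1/4$, the mixing time is
\[
t(T,\eps)=\min\bigl\{n:\ \Var_\pi(T^nf)\le\eps\|f\|_\osc^2\ \text{ for all bounded }f\bigr\}.
\]
By Cauchy--Schwarz, a chain started from a \emph{warm} law $\nu\le K\pi$ is within $\sqrt{K\eps}$ of $\pi$ in total variation at this time. Throughout, $c,C$ are positive constants that do not depend on $N$ and may change from line to line.

\subsection{Weak Poincar\'e inequalities}
The next two lemmas adapt results of \cite{ALPW} and \cite[Theorem 4.1]{GRW}.

\begin{lemma}\label{lem:decay}
Let $T$ be reversible and positive. Suppose that for some $s\ge1$ and $\beta\ge0$, all bounded $f$ satisfy $\Var_\pi(f)\le s\cE(T,f)+\beta\|f\|_\osc^2$. Then $\Var_\pi(T^nf)\le(\beta+e^{-n/s})\|f\|_\osc^2$.
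\end{lemma}
\begin{proof}
Take $\|f\|_\osc=1$ and $v_n=\Var_\pi(T^nf)$. Positivity gives $v_n-v_{n+1}\ge\cE(T,T^nf)\ge(v_n-\beta)/s$. Hence $v_{n+1}-\beta\le(1-1/s)(v_n-\beta)$.
\end{proof}

\begin{lemma}\label{lem:tensor}
For $1\le i\le N$, let $H_i$ be the IMH kernel with proposal $Q_i$ and target $\pi_i=w_iQ_i$, where $w_i>0$. Then $H=\bigotimes_iH_i$ is reversible and positive for $\pi=\bigotimes_i\pi_i$, and for all $s>0$,
\[
\Var_\pi(f)\le s\,\cE(H,f)+2\pi\bigl(\max_iw_i>s\bigr)\|f\|_\osc^2 .
\]
\end{lemma}
\begin{proof}
The accepted part of $H_i$ has density $\min\{1/w_i(x),1/w_i(y)\}$ with respect to $\pi_i$. This kernel is positive semidefinite, so $H_i\ge0$. It is at least $1/s$ when both weights are at most $s$, so
\[
\Var_{\pi_i}(f)\le s\cE(H_i,f)+\beta_i\|f\|_\osc^2,\qquad \beta_i=\pi_i(w_i>s).
\]
On the product space, let $E_i$ integrate out coordinate $i$, and put $f_i=E_1\cdots E_{i-1}f$. All the operators $H_j,E_j$ commute, and $H_j\ge E_j\ge0$. Thus
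\[
I-H=\sum_i(I-H_i)H_1\cdots H_{i-1}\ge\sum_i(I-H_i)E_1\cdots E_{i-1},
\]
which says that $\cE(H,f)\ge\sum_i\cE(H_i,f_i)$. Also $\Var_\pi(f)=\sum_i\cE(E_i,f_i)$. This proves the inequality with remainder coefficient $\min\{1/4,\sum_i\beta_i\}$, which is at most $2(1-\prod_i(1-\beta_i))$.
\end{proof}

\subsection{Data augmentation for diffusions}
Consider the model
\begin{equation}\label{eq:sde}
\dd X_t=-\nabla U_\theta(X_t)\dd t+\dd B_t\quad\text{in }\R^d,\qquad U_\theta=S_0+\theta\cdot S,\quad\theta\in\R^p,
\end{equation}
where $S=(S_1,\dots,S_p)$. We observe $Y_i=X_{i\Delta}$ for $0\le i\le N$, with $\Delta>0$ fixed. Write $\nabla^2$ for the Laplacian and $V_\theta=\frac12(|\nabla U_\theta|^2-\nabla^2U_\theta)$. The true parameter is $\theta_*$. We put $U=U_{\theta_*}$ and $V=V_{\theta_*}$, and abbreviate other indices $\theta_*$ to $*$.

\begin{assumption}\label{as:model}
The functions $S_0,\dots,S_p$ are polynomials of degree at most $m$, where $m\ge2$, and $\nabla S_1,\dots,\nabla S_p$ are linearly independent. The homogeneous part of $U$ of degree $m$ is positive away from the origin. The data come from the stationary solution of \eqref{eq:sde} at $\theta_*$.
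\end{assumption}

\begin{assumption}\label{as:prior}
The prior density $p_0$ is bounded, is continuous and positive at $\theta_*$, and satisfies $\int e^{K|\theta|}p_0(\theta)\dd\theta<\infty$ for all $K$. For $p_0$-almost every $\theta$, the function $V_\theta$ is bounded below.
\end{assumption}

Both assumptions are in force from now on. They force $m$ to be even, and they allow Gaussian priors. The last condition is the one in \cite[Assumption 7.1]{GRW}, and it is automatic when $d=1$. Adding a constant, we take $U\ge1$.

Let $\BB_{x,y}$ be the law of the Brownian bridge from $x$ to $y$ on $[0,\Delta]$, and let $\varphi(x,y)$ be the Brownian transition density over time $\Delta$. For a path $\omega$ from $x$ to $y$, define
\[
Z_\theta(x,y)=\BB_{x,y}\bigl(e^{-\int_0^\Delta V_\theta}\bigr),\qquad
w_\theta(\omega)=\frac{\exp(-\int_0^\Delta V_\theta(\omega(t))\dd t)}{Z_\theta(x,y)},\qquad k_\theta=\varphi Z_\theta .
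\]
By Girsanov's formula, the transition density is $g_\theta(x,y)=e^{U_\theta(x)-U_\theta(y)}k_\theta(x,y)$. It is a subprobability density if the diffusion explodes. Put $\BB_i=\BB_{Y_{i-1},Y_i}$ and $\pi_i^\theta=w_\theta\BB_i$. Conditioning on $Y_0$, the posterior of the parameter and the segments $\omega=(\omega_1,\dots,\omega_N)$ is
\[
\Pi(\dd\theta,\dd\omega)\propto p_0(\theta)\,\dd\theta\prod_{i=1}^Ng_\theta(Y_{i-1},Y_i)\,\pi_i^\theta(\dd\omega_i).
\]
Following \cite{GRW}, we write $P_2$ for the MwG kernel whose sweep is as follows.
\begin{enumerate}
\item Draw $\theta$ from $\Pi(\cdot\mid\omega)$. This law is Gaussian when the prior is.
\item Independently for each $i$, propose $\omega_i'\sim\BB_i$ and accept with probability $\min\{1,w_\theta(\omega_i')/w_\theta(\omega_i)\}$.
\end{enumerate}
The exact Gibbs kernel $P$ draws $\omega_i\sim\pi_i^\theta$ in the second step.

We write $\PP$ for the law of the true path and any auxiliary randomness, and $X^1,\dots,X^N$ for the true segments. Their conditional law given the data is $\Gamma=\bigotimes_i\pi_i^*$. Let $\mu\propto e^{-2U}$ be the invariant density and $\psi=\sqrt\mu$. Three facts will be used repeatedly.

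First, the data have density $\psi(y_0)\psi(y_N)\prod_ik_*(y_{i-1},y_i)$.

Second, Euler's identity gives $|\nabla U(x)|\ge c|x|^{m-1}$ for large $x$. So $V\to\infty$ at infinity, $-\frac12\nabla^2+V$ has compact resolvent, and the true diffusion has a spectral gap. Suppose that $\xi_i$ is a fixed function of $X^i$ and of i.i.d.\ auxiliary noise. By the Markov property the correlations of $(\xi_i)$ decay geometrically, uniformly over such functions, and so
\begin{equation}\label{eq:var}
\Var\Bigl(\sum_{i=1}^N\xi_i\Bigr)\le CN\,\Var(\xi_1).
\end{equation}

Third, $w_*$ has no atoms under any $\BB_{x,y}$. Indeed, $\int_0^\Delta V$ is a polynomial of degree exactly $2m-2$ in any one coefficient of the sine expansion of the bridge, the others being fixed.

\section{Mixing times for large samples}\label{sec:mix}
For $r>0$, let $1/\kappa(r)$ be the positive root of \eqref{eq:root}. Proposition~\ref{prop:linear} shows that $\kappa(r)$ increases from $0$ to $1/3$. We write $\xi_N\asymp_\PP a_N$ if both $\xi_N/a_N$ and $a_N/\xi_N$ are bounded in probability.

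\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1/4)$ and let $N\to\infty$. Then $t(P,\eps)=O_\PP(1)$, and the following hold.
\begin{enumerate}
\item If $m\ge4$, then $t(P_2,\eps)=N^{1/3+o_\PP(1)}$.
\item If $m=2$, let $\lambda$ be the largest eigenvalue of the Hessian of $U$ and $j$ its multiplicity. Then
\[
t(P_2,\eps)\asymp_\PP\bigl(N(\log N)^{j/2-1}\bigr)^{\kappa(\lambda\Delta/2)} .
\]
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{sec:tail}. Here we reduce it to the tail of $W=w_*(X^1)$, the weight of one true segment with its random endpoints. Put
\[
\bar F(s)=\PP(W>s),\qquad b(x)=\inf\{s\ge1:\bar F(s)\le1/x\}.
\]
The variable $W$ is atomless, and it is unbounded by Section~\ref{sec:tail}. So $\bar F(b(x))=1/x$ for large $x$.

\begin{theorem}\label{thm:reduce}
For $\eps\in(0,1/4)$ and $\delta>0$ there is $C$ such that, for all large $N$, with probability at least $1-\delta$,
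\[
t(P,\eps)\le C,\qquad C^{-1}b(N/C)\le t(P_2,\eps)\le C\,b(CN).
\]
\end{theorem}

\subsection{Localizing the posterior}
Let $D_R=\{|\theta-\theta_*|\le R/\sqrt N\}$, and let $\nu_R$ be the uniform law on $D_R$. The next lemma says that, off a set of small mass, the posterior is comparable to a product measure. It is proved in Appendix~\ref{app:post}.

\begin{lemma}\label{lem:rect}
For $\eta>0$ there are $R$ and $C_\eta\ge1$ such that, for all large $N$, the following holds with probability at least $1-\eta$. There is a set $G$ of paths with $\Pi(D_R\times G)\ge1-\eta$ and
\[
C_\eta^{-1}\le\frac{\dd\Pi}{\dd(\nu_R\otimes\Gamma)}\le C_\eta\quad\text{on }D_R\times G .
\]
\end{lemma}

Call a sequence of functions $\xi_N(\theta,\omega)\ge0$ \emph{posterior tight} if $\lim_{K\to\infty}\limsup_N\E\,\Pi(\xi_N>K)=0$.

\begin{lemma}\label{lem:tight}
The following two sequences are posterior tight:
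\[
\inf\Bigl\{K\ge1:\max_iw_\theta(\omega_i)\le Kb(KN)\Bigr\},\qquad
\frac1N\sum_{i=1}^N\frac{e^{-\Delta\inf V_\theta}}{Z_\theta(Y_{i-1},Y_i)} .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rect}, it suffices to prove tightness for each $R$ when $\omega$ is the true path and $\theta\sim\nu_R$ is independent of it. Define the likelihood ratios
\begin{equation}\label{eq:lr}
\ell_i=\frac{g_\theta}{g_*}(Y_{i-1},Y_i),\qquad L_i=\ell_i\,\frac{w_\theta}{w_*}(X^i).
\end{equation}
Then $\ell_i=\E[L_i\mid Y,\theta]$. By Girsanov's formula, $\E L_i\le1$ and
\[
\E[-\log L_i\mid\theta]=\tfrac\Delta2\,\mu\bigl(|\nabla U_\theta-\nabla U|^2\bigr)\le CR^2/N .
\]
The function $\rho(u)=u-1-\log u$ is nonnegative and convex, so $\sum_i\E\rho(\ell_i)\le\sum_i\E\rho(L_i)\le CR^2$. Hence $\max_i|\log\ell_i|$ and $\max_i|\log L_i|$ are tight. Since $\PP(\max_iw_*(X^i)>b(KN))\le1/K$, the first claim follows.

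For the second, $\E[1/Z_*(Y_0,Y_1)]=\iint\psi(x)\varphi(x,y)\psi(y)\dd x\dd y\le1$. Moreover,
\[
\frac{Z_\theta}{Z_*}(Y_{i-1},Y_i)=\ell_i\exp\bigl((\theta-\theta_*)\cdot(S(Y_i)-S(Y_{i-1}))\bigr),
\]
and $\max_i|S(Y_i)|=O_\PP(\sqrt N)$. Finally, $V_\theta$ is bounded below uniformly for $\theta$ near $\theta_*$.
\end{proof}

\subsection{Reduction to the largest weight}
\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
Apply Lemma~\ref{lem:rect} with $\eta=\min\{\eps,\delta\}/3$, and work on the event that it provides.

\emph{Upper bounds.} Let $\bar P$ and $\bar P_2$ be the chains followed by $\omega$ under $P$ and $P_2$. Let $H_\theta$ be the product IMH kernel in step 2. Both chains are reversible and positive, because $\langle g,\bar P_2g'\rangle$ is the posterior average over $\theta$ of $\langle g,H_\theta g'\rangle$, and likewise for $\bar P$. In particular,
\[
\cE(\bar P,g)=\int\Var_\Pi(g\mid\theta)\,\Pi(\dd\theta),\qquad
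\cE(\bar P_2,g)=\int\cE(H_\theta,g)\,\Pi(\dd\theta).
\]
Since $Pf$ and $P_2f$ depend only on $\omega$, each joint mixing time is at most one more than the marginal one.

For bounded $g=g(\omega)$, put $v=\min_{a\in\R}\int_G(g-a)^2\dd\Gamma$. The two density bounds give
\[
\Var_\Pi(g)\le C_\eta v+\eta\|g\|_\osc^2,\qquad
\cE(\bar P,g)=\int\bigl(g-\Pi(g\mid\theta)\bigr)^2\dd\Pi\ge v/C_\eta .
\]
Therefore
\begin{equation}\label{eq:gibbs}
\Var_\Pi(g)\le C_\eta^2\,\cE(\bar P,g)+\eta\|g\|_\osc^2,
\end{equation}
and Lemma~\ref{lem:decay} gives $t(P,\eps)\le C$. Integrating Lemma~\ref{lem:tensor} over $\theta$ yields
\[
\cE(\bar P,g)\le s\,\cE(\bar P_2,g)+2\Pi\bigl(\max_iw_\theta(\omega_i)>s\bigr)\|g\|_\osc^2 .
\]
Take $s=Kb(KN)$. By Lemma~\ref{lem:tight}, we can choose $K$ so that the last coefficient is at most $\eta/C_\eta^2$, except with probability $\eta$. Combined with \eqref{eq:gibbs}, this gives
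\[
\Var_\Pi(g)\le C_\eta^2s\,\cE(\bar P_2,g)+2\eta\|g\|_\osc^2 .
\]
Lemma~\ref{lem:decay} now gives $t(P_2,\eps)\le Cb(CN)$.

\emph{Lower bound.} Let $\sigma$ be a posterior median of $\max_iw_*(\omega_i)$, and put $A=\{\max_iw_*(\omega_i)\le\sigma\}$. There are no atoms, so $\Pi(A)=1/2$. Lemma~\ref{lem:rect} then gives $\Gamma(A)\ge1/(4C_\eta)$. As $\Gamma$ is a product measure,
\[
\sum_i\pi_i^*(w_*>\sigma)\le-\log\Gamma(A)\le C_1:=\log(4C_\eta).
\]
To leave $A$, the chain must propose a segment with $w_*>\sigma$. The proposals do not depend on $\theta$. From any point of $A$, the probability of leaving within $n$ sweeps is therefore at most
\begin{equation}\label{eq:escape}
n\sum_i\BB_i(w_*>\sigma)\le\frac n\sigma\sum_i\pi_i^*(w_*>\sigma)\le\frac{C_1n}\sigma .
\end{equation}
For $f=\one_A-1/2$ we get $\|P_2^nf\|_\Pi\ge2\langle f,P_2^nf\rangle_\Pi\ge1/2-C_1n/\sigma$. Thus $t(P_2,\eps)\ge(1/2-\sqrt\eps)\sigma/C_1$.

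It remains to bound $\sigma$ below. The number of indices with $w_*(X^i)>b(N/K)$ has mean $K$, and variance at most $CK$ by \eqref{eq:var}. Hence
\[
\E\,\Gamma\bigl(\max_iw_*(\omega_i)\le b(N/K)\bigr)\le C/K .
\]
If $\sigma\le b(N/K)$, this $\Gamma$-probability is at least $1/(4C_\eta)$. By Markov's inequality, that happens with probability at most $\eta$ when $K$ is large.
\end{proof}

\begin{remark}
The bound \eqref{eq:escape} holds for any algorithm that selects each segment from its initial value and $n$ independent Brownian bridges. The parameter update and the selection rule play no part. Started from the warm law $\Pi(\cdot\mid A)$, or from Brownian bridges, such an algorithm is at total variation distance at least $1/2-C_1(n+1)/\sigma$ from $\Pi$.
\end{remark}

Effort can instead be shared unequally among the segments. To draw from $\pi_i^\theta$ by rejection, propose from $\BB_i$ and accept with probability $\exp(-\int_0^\Delta(V_\theta-\inf V_\theta))$; this is the basis of exact simulation \cite{BPR}. We count proposed bridges, and ignore the cost of evaluating path integrals in both algorithms.

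\begin{proposition}\label{prop:rej}
Implement $P$ by rejection sampling, starting from a law at most $K\Pi$ with $K$ fixed. The number of bridges proposed in the first $t(P,\eps)$ sweeps is $O_\PP(N)$.
\end{proposition}
\begin{proof}
Given $\theta$, the expected number of proposals in a sweep is $N$ times the second quantity in Lemma~\ref{lem:tight}. At every sweep, the law of $\theta$ is at most $K$ times its posterior. There are $O_\PP(1)$ sweeps.
\end{proof}

\section{The Tail of the Importance Weight}\label{sec:tail}
For $\lambda>0$, put $Z^{(\lambda)}(x,y)=\BB_{x,y}(e^{-\lambda\int_0^\Delta V})$. Then
\begin{equation}\label{eq:mom}
\E[W^q\mid Y_0=x,Y_1=y]=\frac{Z^{(q+1)}(x,y)}{Z^{(1)}(x,y)^{q+1}},\qquad q>-1 .
\end{equation}

\subsection{Superlinear drift}
Write $h=U(x)+U(y)$. The following estimate is proved in Appendix~\ref{app:heat}.

\begin{lemma}\label{lem:heat}
If $m\ge4$, then for each $\lambda>0$ we have $\log Z^{(\lambda)}(x,y)=-(\sqrt\lambda+o(1))h$ as $h\to\infty$.
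\end{lemma}

\begin{proposition}\label{prop:super}
If $m\ge4$, then $\bar F(s)=s^{-3+o(1)}$ as $s\to\infty$.
\end{proposition}
\begin{proof}
Since $\log\varphi(x,y)=o(h)$, the density $\psi(x)\psi(y)k_*(x,y)$ of $(Y_0,Y_1)$ equals $e^{-(2+o(1))h}$. The conditional moment \eqref{eq:mom} equals $e^{(\Psi(q)+o(1))h}$, where
\[
\Psi(q)=q+1-\sqrt{q+1},\qquad\Psi(3)=2,\qquad\Psi'(3)=3/4 .
\]
For $0<q<3$ we have $\Psi(q)<2$, so $\E W^q<\infty$. This gives the upper bound.

For the lower bound, tilt the conditional law of the segment by $W^3$. Under the tilted law, $W^\zeta$ has mean $e^{(\Psi(3+\zeta)-2+o(1))h}$ for small $\zeta$ of either sign. By Chernoff's inequality, $h^{-1}\log W\to3/4$ in tilted probability as $h\to\infty$. Undoing the tilt, for each small $\eta>0$,
\[
\PP\bigl(\log W>(\tfrac34-\eta)h\bigm|Y_0=x,Y_1=y\bigr)\ge e^{(2-3(3/4+\eta)+o(1))h}=e^{-(1/4+3\eta+o(1))h}.
\]
Integrate over $\{u\le h\le(1+\eta)u\}$. Its volume tends to infinity with $u$, because $h$ is asymptotic to a positive homogeneous function. We obtain
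\[
\bar F\bigl(e^{(3/4-\eta)u}\bigr)\ge e^{-(9/4+3\eta+o(1))(1+\eta)u},
\]
and the claim follows on letting $\eta\downarrow0$.
\end{proof}

\begin{remark}
The inverse spectral gap of the IMH kernel for one segment is the supremum of its weight \cite{Liu}. At $\theta_*$ this is $e^{-\Delta\inf V}/Z_*=e^{(1+o(1))h}$, which has tail index $2$. By \eqref{eq:var}, the smallest of the $N$ gaps is then $N^{-1/2+o_\PP(1)}$. Tensorizing gaps, as in \cite[Proposition 7.1]{GRW}, therefore cannot give an exponent below $1/2$. Weak inequalities are needed for the sharp answer, even though every conditional kernel has a gap.
\end{remark}

\subsection{Linear drift}
\begin{proposition}\label{prop:linear}
For each $r>0$, equation \eqref{eq:root} has a unique positive root $1/\kappa(r)$. The function $\kappa$ is strictly increasing, with limits $0$ and $1/3$. If $m=2$, with $\lambda,j$ as in Theorem~\ref{thm:main} and $q_*=1/\kappa(\lambda\Delta/2)$, then
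\[
\bar F(s)\sim C\,s^{-q_*}(\log s)^{j/2-1}\qquad(s\to\infty).
\]
\end{proposition}
\begin{proof}
Put $a=\sqrt{q+1}$ and
\[
c_+(q)=1+a\tanh(ar)-q\tanh r,\qquad c_-(q)=1+a\coth(ar)-q(\coth r-1/r).
\]
For $q\ge0$ we have $c_->c_+$, since $\coth r-1/r<\tanh r$. The function
\[
c_+/a^2=(1+\tanh r)/a^2+\tanh(ar)/a-\tanh r
\]
has negative derivative in $a$, is positive at $a=1$, and is negative for large $a$. So $c_+$ has a unique positive zero, which is simple. Next, $c_+/\tanh r=\coth r+a\tanh(ar)/\tanh r-q$ is strictly decreasing in $r$, and hence so is the zero. It tends to infinity as $r\to0$. As $r\to\infty$ it tends to the root $3$ of $1+\sqrt{q+1}=q$.

Suppose first that $d=1$ and $U(x)=\lambda x^2/2+1$. With $z_\pm=(x\pm y)/2$, Mehler's formula states that
\begin{equation}\label{eq:mehler}
\BB_{x,y}\bigl(e^{-\frac{\vartheta^2}2\int_0^\Delta\omega^2}\bigr)
=\sqrt{\frac{\vartheta\Delta}{\sinh\vartheta\Delta}}\,
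\exp\Bigl(-\vartheta\tanh\bigl(\tfrac{\vartheta\Delta}2\bigr)z_+^2-\bigl(\vartheta\coth\bigl(\tfrac{\vartheta\Delta}2\bigr)-\tfrac2\Delta\bigr)z_-^2\Bigr).
\end{equation}
Insert this into \eqref{eq:mom} and integrate against $\psi(x)\psi(y)k_*(x,y)$. With $r=\lambda\Delta/2$ and a positive continuous function $C(q)$, we find
\[
\E W^q=C(q)\iint\exp\bigl(-\lambda c_+(q)z_+^2-\lambda c_-(q)z_-^2\bigr)\dd z_+\dd z_- .
\]
In general dimension, a translation and a rotation make $W$ a product of independent such weights, one for each eigenvalue. By strict monotonicity of $\kappa$, the moment $\E W^q$ is finite for $0<q<q_*$, and is of exact order $(q_*-q)^{-j/2}$ as $q\uparrow q_*$.

Up to a constant, $\log W$ is a difference of two nonnegative integrable quadratic forms in a centred Gaussian process. So $\log W=c_0+\sum_l\gamma_l\zeta_l^2$, with independent standard normal $\zeta_l$ and $\sum_l|\gamma_l|<\infty$. Thus $\E W^q=e^{qc_0}\prod_l(1-2q\gamma_l)^{-1/2}$. Comparing singularities, the largest $\gamma_l$ is $1/(2q_*)$ and has multiplicity $j$. Hence $W=\xi W'$, where $\xi=\exp(\chi_j^2/(2q_*))$, and $W'$ is independent of $\xi$ with a finite moment of some order above $q_*$.

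We have $\PP(\xi>s)\sim Cs^{-q_*}(\log s)^{j/2-1}$. Breiman's lemma \cite{Br} states that if $\xi\ge0$ has a regularly varying tail of index $-q_*$, then $\PP(\xi W'>s)\sim\E[(W')^{q_*}]\PP(\xi>s)$ for any such $W'\ge0$. This finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the two propositions, $b(x)=x^{1/3+o(1)}$ if $m\ge4$, and $b(x)\sim C(x(\log x)^{j/2-1})^{1/q_*}$ if $m=2$. Apply Theorem~\ref{thm:reduce}.
\end{proof}

\begin{remark}
The error terms are not uniform in $\Delta$. For small $\Delta$, a very large $N$ may be needed before the exponent $1/3$ is visible.
\end{remark}

\section{Example: Parameter Burn-in for the Ornstein--Uhlenbeck Process}\label{sec:ou}
The slow function in Theorem~\ref{thm:reduce} depends on extreme segments, so one may ask whether the parameter is affected at all. We answer this for the example of \cite[Section 7.1]{GRW}: $\dd X_t=-\theta X_t\dd t+\dd B_t$, with prior $\mathcal N(\mu_0,\tau_0^2)$ and $\theta_*>0$. Put $\kappa=\kappa(\theta_*\Delta/2)$. For instance, $\kappa\approx0.12$ when $\theta_*\Delta=1$, and $\kappa\approx0.23$ when $\theta_*\Delta=2$.

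Let $u_i(k)$ be the value of $u=\int_0^\Delta\omega_i(t)^2\dd t$ after $k$ sweeps, and put $I_k=\tau_0^{-2}+\sum_iu_i(k)$. The next parameter is
\begin{equation}\label{eq:theta}
\theta_{k+1}=\frac{\frac12(N\Delta+Y_0^2-Y_N^2)+\mu_0\tau_0^{-2}}{I_k}+\frac{\zeta_{k+1}}{\sqrt{I_k}},\qquad\zeta_{k+1}\sim\mathcal N(0,1).
\end{equation}

\begin{theorem}\label{thm:bias}
Start $P_2$ from independent Brownian bridges, and let $n=\lfloor N^\alpha\rfloor$ with $\alpha>0$ fixed.
\begin{enumerate}
\item If $\alpha<\kappa/2$, then $\theta_n<\theta_*$ with probability tending to one, and $\theta_*-\theta_n=n^{-1/\kappa+o_\PP(1)}$.
\item If $\alpha\ge\kappa/2$, then $|\theta_n-\theta_*|\le N^{-1/2+o_\PP(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bias}.
\end{proof}

By Lemma~\ref{lem:rect}, the posterior of $\theta$ lies within $O(N^{-1/2})$ of $\theta_*$. In the first case, therefore, the total variation distance between the posterior of $\theta$ and the law of $\theta_n$ given the data tends to one in probability. The proof relies on monotonicity. We have not proved the analogous statement for $m\ge4$, which would give a burn-in of $N^{1/6+o(1)}$.

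\begin{remark}
The polynomial decay is a large-sample effect. For fixed data, $I_k\ge\tau_0^{-2}$ in \eqref{eq:theta}, so there is $K$ such that $|\theta_{k+1}|\le K$ with probability at least $1/2$ from every state. Hence $\bar P_2(\omega,\cdot)\ge\frac12\bigotimes_i(e^{-K^2u/2}\BB_i)$, and the sampler is uniformly ergodic. This improves the rate $\exp(-c\log^2n)$ of \cite[Corollary 7.3]{GRW} to a geometric one.
\end{remark}

\appendix
\section{Technical Proofs}
\subsection{Proofs for Section~\ref{sec:mix}}\label{app:post}
With the notation \eqref{eq:lr}, put $\Lambda(\theta)=\prod_i\ell_i$ and $L(\theta,\omega)=\prod_iL_i$. Then
\[
\Pi(\dd\theta,\dd\omega)=\mathcal Z^{-1}p_0(\theta)L(\theta,\omega)\,\dd\theta\,\Gamma(\dd\omega),\qquad\mathcal Z=\int p_0\Lambda .
\]
We first control distant parameters. The strategy is the classical one of tests \cite[Chapter 10]{vdV}. An operator bound lets it cover all $\theta$, including nonergodic ones.

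\begin{lemma}\label{lem:far}
For each $\eta>0$, we have $\lim_{R\to\infty}\limsup_N\PP\bigl(N^{p/2}\int_{D_R^c}p_0\Lambda>\eta\bigr)=0$.
\end{lemma}
\begin{proof}
Take $\theta$ with $V_\theta$ bounded below. The operator $\cH=-\frac12\nabla^2+V_\theta$ on $\mathrm L^2(\R^d)$ is essentially self-adjoint on $C_c^\infty$, where $\langle f,\cH f\rangle=\frac12\|\nabla f+f\nabla U_\theta\|^2$. By the Feynman--Kac formula, $k_\theta$ is the kernel of the contraction $Q=e^{-\Delta\cH}$.

Write $\theta=\theta_*+tv$ with $|v|=1$ and $t\ge0$. Fix a nonzero, nonnegative $\chi\in C_c^\infty$, and put
\[
F=\chi\nabla(v\cdot S),\qquad\phi_\theta=F\cdot\nabla U_\theta-\tfrac12\operatorname{div}F .
\]
Integration by parts gives $\langle f,\phi_\theta f\rangle=\langle fF,\nabla f+f\nabla U_\theta\rangle$. So with $B=C(1+t)$, we have $\|\phi_\theta\|_\infty\le B$ and $\langle f,\phi_\theta f\rangle\le B\|f\|\|\cH^{1/2}f\|$ on the form domain. For $0\le z\le1/B$ and $f=Q^{1/2}g$, it follows that
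\begin{align*}
\langle f,e^{z\phi_\theta}f\rangle&\le(1+z^2B^2)\|f\|^2+zB\|f\|\|\cH^{1/2}f\|\\
&\le\|f\|^2+\Delta\|\cH^{1/2}f\|^2+Cz^2B^2\|f\|^2\le(1+Cz^2B^2)\|g\|^2 .
\end{align*}
The last step uses the spectral theorem and $(1+x)e^{-x}\le1$. Put $\tilde\Lambda=\prod_i(k_\theta/k_*)(Y_{i-1},Y_i)$ and $\Sigma_\theta=\sum_{i=1}^{N-1}\phi_\theta(Y_i)$. From the density of the data,
\begin{equation}\label{eq:chernoff}
\E\bigl[\tilde\Lambda e^{z\Sigma_\theta}\bigr]=\bigl\langle Q^{1/2}\psi,(Q^{1/2}e^{z\phi_\theta}Q^{1/2})^{N-1}Q^{1/2}\psi\bigr\rangle\le e^{CNz^2B^2}.
\end{equation}

Now $\phi_\theta=v\cdot a+t\,v^\top Av$, where the bounded functions
\[
a_j=\chi\nabla S_j\cdot\nabla U-\tfrac12\operatorname{div}(\chi\nabla S_j),\qquad A_{jl}=\chi\nabla S_j\cdot\nabla S_l
\]
do not depend on $\theta$. Integration by parts gives $\mu(a)=0$. The matrix $\mu(A)$ is positive definite, since a nonzero polynomial cannot vanish on an open set. By \eqref{eq:var}, for each $\delta>0$ there are $K$ and events $E_N$, of probability at least $1-\delta$ for large $N$, on which
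\[
|S(Y_0)-S(Y_N)|\le K,\qquad\Sigma_\theta\ge2c_1Nt-K\sqrt N\quad\text{for all }\theta .
\]
On $E_N$ we have $\Lambda\le e^{Kt}\tilde\Lambda$. If $R\ge K/c_1$, we also have $\Sigma_\theta\ge c_1Nt$ outside $D_R$. Choose $z=c_2t/(1+t)^2$ in \eqref{eq:chernoff}, with $c_2$ small. Then
\[
\E[\Lambda(\theta)\one_{E_N}]\le\exp\bigl(Kt-4c_3Nt^2/(1+t)^2\bigr),\qquad\theta\notin D_R .
\]
Integrate separately over $t\le1$ and $t>1$, using Assumption~\ref{as:prior}:
\[
\E\Bigl[\one_{E_N}N^{p/2}\int_{D_R^c}p_0\Lambda\Bigr]\le C_K\int_{|y|>R}e^{-c_3|y|^2}\dd y+C_KN^{p/2}e^{-c_3N}.
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rect}]
For $y\in\R^p$, Girsanov's formula gives $\log L(\theta_*+y/\sqrt N,X)=y\cdot M-\frac12y^\top Jy$, where
\[
M_j=-\frac1{\sqrt N}\int_0^{N\Delta}\nabla S_j(X_t)\cdot\dd B_t,\qquad
J_{jl}=\frac1N\int_0^{N\Delta}\nabla S_j\cdot\nabla S_l(X_t)\,\dd t .
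\]
By It\^o's formula, $M$ is a function of the path. The ergodic theorem and the martingale central limit theorem show that $(M,J)$ converges in law to $(M_\infty,J_\infty)$, where $J_\infty$ is deterministic and $M_\infty\sim\mathcal N(0,J_\infty)$.

Put $G_K=\{|M|+\|J\|\le K\}$. Then $\E\,\Gamma(G_K^c)\le C/K$, and $|\log L|\le K(R+R^2)$ on $D_R\times G_K$. Integrating over $D_1\times G_K$ shows that $(N^{p/2}\mathcal Z)^{-1}=O_\PP(1)$. Lemma~\ref{lem:far} and $\E\Lambda(\theta)\le1$ show that $N^{p/2}\mathcal Z=O_\PP(1)$. For any fixed $R$ and $K$, these facts give the two density bounds on $D_R\times G_K$, with probability as close to one as we wish.

It remains to choose $R$ and $K$ so that this set has large mass. By Lemma~\ref{lem:far}, $\Pi(\theta\notin D_R)$ is small with high probability once $R$ is large. For this $R$, since $\E L\le1$,
\[
\E\bigl[N^{p/2}\mathcal Z\,\Pi(D_R\times G_K^c)\bigr]\le C\int_{|y|\le R}\Bigl(1-\E\bigl[e^{y\cdot M-\frac12y^\top Jy}\one_{G_K}\bigr]\Bigr)\dd y .
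\]
The variable $\exp(y\cdot M_\infty-\frac12y^\top J_\infty y)$ has mean one. By dominated convergence, the right side tends to zero as $N\to\infty$ and then $K\to\infty$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:tail}}\label{app:heat}
\begin{proof}[Proof of Lemma~\ref{lem:heat}]
Let $\tau=\Delta/3$, and let $k$ be the kernel of $\exp(-\tau(-\frac12\nabla^2+\lambda V))$. By the Feynman--Kac formula, $k$ is symmetric and bounded, and it is bounded away from zero on compact sets. Moreover,
\begin{equation}\label{eq:ck}
\varphi(x,y)Z^{(\lambda)}(x,y)=\iint k(x,x')k(x',y')k(y',y)\,\dd x'\dd y' .
\end{equation}
Since $m\ge4$, both $U$ and $\nabla^2U$ are $o(|\nabla U|^2)$ at infinity, and $|\nabla U|^2\ge cU^{3/2}$ there.

Let $0<a<\sqrt\lambda$ and $a_t=a(1-t/\tau)$. For a Brownian motion $B$ started at $x$, put $M_t=\exp(-a_tU(B_t)-\lambda\int_0^tV(B_s)\dd s)$. On $[0,\tau]$, its drift is $M_t$ times
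\[
\tfrac a\tau U-\tfrac12(\lambda-a_t^2)|\nabla U|^2+\tfrac12(\lambda-a_t)\nabla^2U ,
\]
which is bounded above. So $e^{-Ct}M_t$ is a supermartingale, and $\int k(x,x')\dd x'=\E M_\tau\le Ce^{-aU(x)}$. By \eqref{eq:ck}, $\varphi Z^{(\lambda)}\le Ce^{-ah}$.

Now let $a>\sqrt\lambda$, so that $\lambda V\le\frac12(a^2|\nabla U|^2-a\nabla^2U)+C$. Let $\xi$ be the diffusion with drift $-a\nabla U$ started at $x$. Its generator maps $U$ to a function at most $C-cU^{3/2}$, and maps each positive integer power of $U$ to a function bounded above. Thus $\xi$ does not explode and has all moments. By Jensen's inequality, $f(t)=\E U(\xi_t)$ satisfies $f'\le C-cf^{3/2}$, which bounds $f(\tau)$ uniformly in $x$. So there is a compact set $D$ with $\PP(\xi_\tau\in D)\ge1/2$ for all $x$. By Girsanov's formula,
\[
\int_Dk(x,x')\dd x'\ge c\,e^{-aU(x)}\E\bigl[e^{aU(\xi_\tau)}\one_D(\xi_\tau)\bigr]\ge c\,e^{-aU(x)} .
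\]
Restricting \eqref{eq:ck} to $D\times D$ gives $\varphi Z^{(\lambda)}\ge ce^{-ah}$. Finally, $\log\varphi=o(h)$, and in both bounds $a$ can be taken arbitrarily close to $\sqrt\lambda$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:ou}}\label{app:bias}
\begin{proof}[Proof of Theorem~\ref{thm:bias}]
We trap the sampler between two chains whose parameters are deterministic. Fix $\eta\in(0,1/2)$ and put $\eps_N=N^{-1/2+\eta}$.

\emph{Step 1: the mean dynamics.} For $\vartheta\ge0$, let $\bar u(\vartheta)=\E\,\pi_1^\vartheta(u)$ and $T(\vartheta)=\Delta/(2\bar u(\vartheta))$. Differentiating \eqref{eq:mehler} shows that $\pi_i^\vartheta(u)$ is a linear combination of $1,z_+^2,z_-^2$, with coefficients continuous in $\vartheta\ge0$. By \eqref{eq:var},
\begin{equation}\label{eq:lln}
\sup_{0\le\vartheta\le2\theta_*}\Bigl|\frac1N\sum_i\pi_i^\vartheta(u)-\bar u(\vartheta)\Bigr|=O_\PP(N^{-1/2}).
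\end{equation}
The function $\mathcal L(\vartheta)=\E\log g_\vartheta(Y_0,Y_1)$ satisfies $\mathcal L'=\Delta/2-\vartheta\bar u$, so $T(\vartheta)-\vartheta=\mathcal L'(\vartheta)/\bar u(\vartheta)$. With $\rho=e^{-\vartheta\Delta}$ and $v=\int_0^\Delta e^{-2\vartheta t}\dd t$, the Gaussian transition density gives
\[
-2\mathcal L(\vartheta)=\Bigl(\log(2\pi v)+\frac{v_*}v\Bigr)+\frac{(1-\rho_*/\rho)^2}{2\theta_*\,v/\rho^2}.
\]
On $[0,\theta_*)$ the first term has negative derivative. The second is decreasing there, because $v/\rho^2=\int_0^\Delta e^{2\vartheta t}\dd t$ increases. Both terms have a nondegenerate minimum at $\theta_*$. Hence there is $\gamma\in(0,1/2)$ such that
\begin{equation}\label{eq:contract}
\begin{aligned}
T(\theta_*-x)&\ge\theta_*-(1-2\gamma)x&&\text{for }0\le x\le\theta_*,\\
T(\theta_*+x)&\le\theta_*+(1-2\gamma)x&&\text{for small }x\ge0 .
\end{aligned}
\end{equation}

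\emph{Step 2: a monotone coupling.} Let $u_i'(k)$ be the proposed value at sweep $k$, with $u_i'(0)=u_i(0)$. Let $e_i(k)$ be independent standard exponential variables. An update with parameter $\vartheta$ replaces $u$ by $u'$ exactly when $\vartheta^2(u'-u)\le2e$. Its output is nondecreasing in $u$, nonincreasing in $\vartheta\ge0$, and at most $u'$.

A \emph{comparison chain} uses the same $u_i'(k)$ and $e_i(k)$, with deterministic parameters. Given $Y$, its coordinates are independent. They are dominated by the proposals, which have all moments. Apply the Marcinkiewicz--Zygmund inequality conditionally on $Y$, and take a union bound over $k\le n$. With probability tending to one, the average of the coordinates then stays within $\eps_N$ of its conditional mean for all $0\le k\le n$.

We work on this event for the proposals and for the two chains $u^\pm$ below. We may also assume that $\max_{k\le n}|\zeta_k|\le\log N$, that $Y_0^2+Y_N^2\le\log N$, and that the supremum in \eqref{eq:lln} is at most $\eps_N$.

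\emph{Step 3: lower bound on the bias.} Let $\vartheta^+=\theta_*+K\eps_N$. Let $u^-$ be the comparison chain with parameter $\vartheta^+$, started at time $-1$ from its stationary law $\bigotimes_i\pi_i^{\vartheta^+}$. Then $u^-(0)\le u(0)$, and the average of $u^-(k)$ is within $2\eps_N$ of $\bar u(\vartheta^+)$.

Suppose that $u(k)\ge u^-(k)$. Then $c\le I_k/N\le C$, and \eqref{eq:theta} gives
\begin{equation}\label{eq:approx}
\theta_{k+1}>0,\qquad\Bigl|\theta_{k+1}-\frac{N\Delta}{2\sum_iu_i(k)}\Bigr|\le\eps_N .
\end{equation}
Consequently, with $C$ independent of $K$ once $N$ is large,
\begin{equation}\label{eq:push}
\theta_{k+1}\le T(\vartheta^+)+C\eps_N-\frac cN\sum_i\bigl(u_i(k)-u_i^-(k)\bigr).
\end{equation}
By \eqref{eq:contract}, we can fix $K$ so that $T(\vartheta^+)+C\eps_N\le\vartheta^+$. Then $\theta_{k+1}\le\vartheta^+$, and so $u(k+1)\ge u^-(k+1)$. By induction, \eqref{eq:approx} and \eqref{eq:push} hold for all $k<n$.

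Call segment $i$ \emph{late} if
\[
u_i'(k)>u_i^-(-1)+1+2e_i(k)/\theta_*^2\qquad\text{for all }0\le k<n .
\]
In that case $u_i^-$ rejects all these proposals, while $u_i(n-1)$ is one of them. Hence $u_i(n-1)-u_i^-(n-1)\ge1$.

Given the endpoints, $w_*$ is a decreasing function of $u$. Given also $u_i^-(-1)=u$, each of the $n$ inequalities fails with probability at most $\BB_i(e^{-\theta_*^2(u'-u-1)/2})=e^{\theta_*^2/2}/w_*(u)$. Since $\vartheta^+\ge\theta_*$, the variable $u$ is stochastically smaller under $\pi_i^{\vartheta^+}$ than under $\pi_i^*$. Each segment is therefore late with probability at least $\frac12\bar F(2e^{\theta_*^2/2}n)$. By \eqref{eq:var}, the fraction of late segments is within $O_\PP(N^{-1/2})$ of its mean. So \eqref{eq:push} gives, with probability tending to one,
\begin{equation}\label{eq:biaslow}
\theta_*-\theta_n\ge c\,\bar F(Cn)-C\eps_N .
\end{equation}

\emph{Step 4: runs of rejections.} Fix $1<q<q'<1/\kappa$, and put $l=\lfloor n/\log^2N\rfloor$. For $\vartheta\in[0,\theta_*]$, the acceptance probability from $u$ is $a(u)=\int\max\{w_\vartheta(u),w_\vartheta(u')\}^{-1}\pi_i^\vartheta(\dd u')$. Jensen's inequality gives $\pi_i^\vartheta(a^{-q'})\le2\pi_i^\vartheta(w_\vartheta^{q'})$.

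The last moment increases with $\vartheta$. Indeed, its logarithm is $\Phi((q'+1)x)-(q'+1)\Phi(x)$ at $x=\vartheta^2/2$, where $\Phi(x)=\log\BB_i(e^{-xu})$ is convex. Since $(1-a)^l\le C(la)^{-q'}$, a stationary chain with parameter $\vartheta$ rejects $l$ given successive proposals with conditional probability at most $Cl^{-q'}\pi_i^*(w_*^{q'})$. Call this event $\mathcal R_i$. H\"older's inequality and $\E W^{q'}<\infty$ give
\begin{equation}\label{eq:reject}
\E[u_i'(k)\one_{\mathcal R_i}\mid Y]\le l^{-q}\xi_i,\qquad\E\xi_i\le C,
\end{equation}
where $\xi_i$ is a function of $(Y_{i-1},Y_i)$ that does not depend on $k$, $l$ or $\vartheta$. Given $\delta>0$, we may assume that $\sum_i\xi_i\le CN/\delta$, at the cost of probability $\delta$. Constants below may depend on $\delta$.

\emph{Step 5: upper bound on the bias.} Put $\beta=l^{-q}+\eps_N$ and
\[
x_j=\max\{\theta_*(1-\gamma)^j,K'\beta\},\qquad\vartheta_j=\theta_*-x_j .
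\]
For large $N$, the sequence $\vartheta_j$ is nondecreasing and starts from $0$. Let $u^+$ be the comparison chain that starts at $u(0)$ and uses $\vartheta_j$ in sweeps $jl+1,\dots,(j+1)l$.

Let $j\ge1$ and $jl\le k<(j+1)l$. Run a stationary chain $\tilde u$ with parameter $\vartheta_{j-1}$ from time $k-l$ to time $k$, with the same proposals and exponentials. Once $\tilde u_i$ accepts a proposal, $u_i^+\le\tilde u_i$ from then on. Thus $u_i^+(k)\le\tilde u_i(k)+u_i'(k)\one_{\mathcal R_i}$. Take conditional means, and use \eqref{eq:lln}, \eqref{eq:reject} and Step 2. For $k<n$ this gives
\[
\frac1N\sum_iu_i^+(k)\le\bar u(\vartheta_{j-1})+C\beta ,
\]
with $C$ independent of $K'$. If $u(k)\le u^+(k)$, then \eqref{eq:approx} and \eqref{eq:contract} give, for $K'$ large,
\[
\theta_{k+1}\ge T(\vartheta_{j-1})-C\beta\ge\theta_*-(1-\gamma)x_{j-1}\ge\vartheta_j .
\]
For $j=0$ the same conclusion holds because $\theta_{k+1}>0$. In either case $u(k+1)\le u^+(k+1)$, so the conclusion holds for all $k<n$ by induction. At $k=n-1$ we have $j\ge\log^2N-1$, and hence $x_j=K'\beta$. Therefore
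\begin{equation}\label{eq:biasup}
\theta_*-\theta_n\le K'(l^{-q}+\eps_N).
\end{equation}
By Proposition~\ref{prop:linear}, $\bar F(Cn)=n^{-1/\kappa+o(1)}$. Both claims follow from \eqref{eq:biaslow} and \eqref{eq:biasup}, since $\eta$ and $\delta$ can be arbitrarily small and $q$ arbitrarily close to $1/\kappa$.
\end{proof}

\end{document}
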